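# ADMISSIBLE ORDERS FOR APPROXIMATING COMMON FIXED POINTS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an Ishikawa process for finitely many nonexpansive mappings with a common fixed point, in which the mappings are used in a prescribed order and the inner step may be repeated a varying number of times. The space is uniformly convex and either satisfies Opial's condition or has a dual with the Kadec–Klee property. Under uniform bounds on the parameters, we characterize by a combinatorial condition the orders for which the process always converges weakly. The same condition is necessary and sufficient for the ordinary Ishikawa process with quasi-nonexpansive mappings satisfying the demiclosedness principle in uniformly convex Opial spaces. It allows the gaps between successive uses of a mapping to grow arbitrarily fast.

**Key Words and Phrases:** Common fixed point, control sequence, Ishikawa process, nonexpansive mapping, unrestricted product.

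**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26.

## 1. Introduction

Suppose that $T_1,\dots,T_m$ are nonexpansive self-mappings of a closed convex subset $C$ of a real Banach space $X$, and that the set $F$ of their common fixed points is not empty. A sequential method for finding a point of $F$ uses one mapping $T_{r(n)}$ at step $n$. By a *control* we mean a function $r:\mathbb N\to\{1,\dots,m\}$ which takes each value infinitely often. We ask which controls guarantee weak convergence.

For one mapping in a uniformly convex space with a Fréchet differentiable norm, weak convergence theorems are due to Reich [15] for Mann's process and to Tan and Xu [17] for Ishikawa's. García Falset, Kaczor, Kuczumow and Reich [12] showed that in results of this kind differentiability can be replaced by the Kadec–Klee property of $X^*$. For $m$ mappings, Aleyner and Reich [1, Theorem 3.1] considered the process

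$$x_{n+1}=t_nT_{r(n)}\big(s_nT_{r(n)}x_n+(1-s_n)x_n\big)+(1-t_n)x_n, \tag{1}$$

where $0<b\le t_n\le c<1$ and $0\le s_n\le 1-\epsilon<1$. They proved weak convergence to a point of $F$ when $r$ is *cyclic* and $X$ is a uniformly convex space with Opial's property or a Fréchet differentiable norm.

Other controls have been studied mainly in Hilbert space. For orthogonal projections onto subspaces, every control gives weak convergence, by a theorem of Amemiya and Ando [3]. For nonlinear mappings the standard assumption is that $r$ is *almost cyclic*, that is, that the gaps between occurrences of each index are bounded [5, 9, 11]. It is not needed for two strongly nonexpansive mappings or for three convex projections; see Dye and Reich [11], the results of Dye, Kuczumow, Lin and Reich [10] in Opial spaces, and the discussion in [4]. Tseng's *quasi-cyclic* controls [18] (see also [2]) use every index in each of a sequence of consecutive windows of lengths $\ell_k$, where $\sum 1/\ell_k=\infty$. They yield a unique weak cluster point in $F$, which is less than weak convergence of the whole sequence.

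We work with the following extension of (1), in which the inner step is performed $d_n\ge1$ times:

$$\begin{cases}y_{n,0}=x_n,\qquad y_{n,k}=s_nT_{r(n)}y_{n,k-1}+(1-s_n)x_n\quad(1\le k\le d_n),\\ x_{n+1}=t_nT_{r(n)}y_{n,d_n}+(1-t_n)x_n.\end{cases} \tag{2}$$

We assume that, for some constants $b$, $c$ and $\epsilon>0$,

$$0<b\le t_n\le c<1,\qquad s_n\ge0,\qquad s_n^{d_n}\le1-\epsilon. \tag{3}$$

For $d_n\equiv1$ these are exactly the process and the parameter conditions of [1]. For large $d_n$ the inner loop approximates an implicit step of the kind used by Xu and Ori [19].

In Section 2 we define a class of *admissible* controls. It contains all almost cyclic controls, all controls with two indices, and controls whose gaps grow at any prescribed speed. Theorem 3.1 extends the theorem of [1] to all admissible controls and to the process (2). It also covers uniformly convex spaces with a Kadec–Klee dual and, for (1) in uniformly convex Opial spaces, quasi-nonexpansive mappings satisfying the demiclosedness principle.

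Theorem 4.1 is the converse. For *every* control which is not admissible, weak convergence can fail in $\ell^2$, both for (2) with nonexpansive mappings and for (1) with continuous quasi-nonexpansive mappings satisfying the demiclosedness principle. In these two settings the question is therefore answered completely. For (1) with nonexpansive mappings we prove sufficiency only, since our nonexpansive examples use the freedom to choose $d_n$.

Several ingredients come from earlier work. Comparing weak cluster points by following the iteration as long as the mappings fix one of them is in the spirit of [10, 11] and of Borodin and Kopecká [7]. The Kadec–Klee part of Lemma 3.3 is a one-sided form of the arguments of [12, 15]. Prescribing an orbit and then applying Kirszbraun's theorem goes back to Genel and Lindenstrauss [13], and a Gaussian curve appears in the examples of Bauschke and Tung [6].

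## 2. Preliminaries

Let $X$ be uniformly convex, with modulus of convexity $\delta$. If $\|x\|,\|y\|\le\rho\le M$ and $\|x-y\|=\eta$, then $\rho\ge\eta/2$, and so

$$\Big\|\frac{x+y}2\Big\|\le\rho-\omega(\eta),\qquad\text{where }\ \omega(\eta)=\frac\eta2\,\delta\Big(\frac\eta M\Big). \tag{4}$$

The function $\omega$ is nondecreasing, and it is positive for $\eta>0$.

*Opial's condition* requires that $\limsup\|x_n-x\|<\limsup\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$. A space has the *Kadec–Klee property* if weak and norm convergence of sequences coincide on its unit sphere. By Šmulyan's lemma, the dual of a reflexive space with a Fréchet differentiable norm has this property.

A mapping $T:C\to C$ with a fixed point is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x\in C$ and $z\in\mathrm{Fix}(T)$. It *satisfies the demiclosedness principle* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

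**Proposition 2.1.** [16] Let $X$ be uniformly convex and let $0<b\le t_n\le c<1$. If $\limsup\|u_n\|\le\rho$, $\limsup\|v_n\|\le\rho$ and $\|t_nu_n+(1-t_n)v_n\|\to\rho$, then $u_n-v_n\to0$.

**Proposition 2.2.** [8] A nonexpansive self-mapping of a closed convex subset of a uniformly convex Banach space satisfies the demiclosedness principle.

**Proposition 2.3.** (Kirszbraun's theorem; see [14].) A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.

An *interval* is a set of consecutive positive integers. An index $i$ *occurs* in an interval $I$ if $r(n)=i$ for some $n\in I$.

**Definition 2.4.** A control $r$ is *obstructed* if there are sequences of indices $\{p_k\}_{k\ge1}$ and $\{q_k\}_{k\ge0}$ with the following properties.

(O1) Each $q_k$ is equal to $p_l$ for infinitely many $l$.

(O2) For every $K$ there are adjacent intervals $I_k=[n_{k-1},n_k)$, $1\le k\le K$, such that $p_k$ occurs at least $K$ times in $I_k$, while neither $q_{k-1}$ nor $q_k$ occurs in $I_k$.

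A control which is not obstructed is *admissible*.

We write $i^K$ for the word consisting of $K$ copies of $i$.

**Proposition 2.5.**

(a) If $m\le2$, then every control is admissible.

(b) Suppose that there is $N$ such that, for each $i<m$, the index $i$ occurs in every interval in which $i+1$ occurs $N$ times. Then $r$ is admissible.

(c) If $r$ contains the word $(1^K2^K3^K)^K$ for every $K$, then $r$ is obstructed.

*Proof.* (a) By (O2), $p_k\notin\{q_{k-1},q_k\}$. With at most two indices this forces $\{q_k\}$ to be constant and different from every $p_l$, contrary to (O1).

(b) Suppose that $r$ is obstructed. Let $p$ be the largest index which appears infinitely often in $\{p_k\}$, and choose $k$ with $p_k=p$. Then $q_k<p$. But an interval in which $p$ occurs $N^m$ times contains every smaller index, contrary to (O2).

(c) Take $p_k\equiv k$ and $q_k\equiv k+2\pmod 3$. □

Part (b) covers the almost cyclic controls. It also covers the controls in which $1,\dots,m-1$ have bounded gaps and $m$ is arbitrarily rare, and those in which $2,\dots,m$ are used cyclically, separated by runs of $1$ of arbitrary positive lengths. Such controls need not be quasi-cyclic.

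## 3. Convergence Theorem

**Theorem 3.1.** Let $C$ be a closed convex subset of a uniformly convex Banach space $X$, and let $T_1,\dots,T_m:C\to C$ have a nonempty common fixed point set $F$. Let $r$ be an admissible control and let (3) hold. Assume one of the following.

(A) The mappings are nonexpansive, and either $X$ satisfies Opial's condition or $X^*$ has the Kadec–Klee property.

(B) The mappings are quasi-nonexpansive and satisfy the demiclosedness principle, $X$ satisfies Opial's condition, and $d_n\equiv1$.

Then for every $x_1\in C$ the sequence defined by (2) converges weakly to a point of $F$.

The proof rests on three lemmas, in which these assumptions are in force. For a set $A$ of indices let $F_A=\bigcap_{i\in A}\mathrm{Fix}(T_i)$, with $F_\emptyset=C$. These sets are closed.

Write (2) as $x_{n+1}=G_nx_n$. Induction on the inner index shows that $\|G_nx-z\|\le\|x-z\|$ and $\|y_{n,k}-z\|\le\|x_n-z\|$ for $z\in\mathrm{Fix}(T_{r(n)})$, and that $G_n$ is nonexpansive in case (A). In particular, $\lim\|x_n-f\|$ exists for every $f\in F$.

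**Lemma 3.2.** We have $x_{n+1}-x_n\to0$, and every weak cluster point of the subsequence $\{x_n:r(n)=i\}$ belongs to $\mathrm{Fix}(T_i)$.

*Proof.* Write $T=T_{r(n)}$ and $y_n=y_{n,d_n}$, and let $f\in F$. Proposition 2.1, applied to $Ty_n-f$ and $x_n-f$, gives $Ty_n-x_n\to0$. This proves the first assertion.

In case (A), the mapping

$$\Psi_nv=T(s_nv+(1-s_n)x_n) \tag{5}$$

is $s_n$-Lipschitz, $\Psi_nx_n=Tx_n$ and $\Psi_n^{d_n+1}x_n=Ty_n$. Inserting $\Psi_n^{d_n+2}x_n$ and $\Psi_n^{d_n+1}x_n$ between $\Psi_nx_n$ and $x_n$, we get

$$\|Tx_n-x_n\|\le2\|Ty_n-x_n\|+s_n^{d_n+1}\|Tx_n-x_n\|.$$

By (3), $Tx_n-x_n\to0$, and Proposition 2.2 applies.

In case (B), the inequalities $\|Ty_n-f\|\le\|y_n-f\|\le\|x_n-f\|$ show that $\lim\|y_n-f\|=\lim\|x_n-f\|$. By Proposition 2.1, $Tx_n-x_n\to0$ along every subsequence on which $s_n$ is bounded away from zero. Hence $y_n-x_n=s_n(Tx_n-x_n)\to0$ along the whole sequence. Thus $Ty_n-y_n\to0$, and the demiclosedness principle applies to $\{y_n\}$. □

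Fix $f_0\in F$. The closed convex hull of $\{x_n\}\cup\{f_0\}$ is weakly compact, and its weak topology is given by a metric $\varrho$. In (4) we take $M$ larger than the diameter of this set.

Fix also a free ultrafilter $\mathcal U$ on $\mathbb N$. "Almost all $j$" means all $j$ in some member of $\mathcal U$. A *time* is a sequence $\nu=\{\nu(j)\}$ of positive integers with $\lim_{\mathcal U}\nu(j)=\infty$. Relations between times, and statements about the intervals $[\nu,\mu)$, are understood to hold for almost all $j$. In this way the times are linearly ordered.

Let $w(\nu)$ be the weak limit of $x_{\nu(j)}$ along $\mathcal U$. By metrizability, this limit and any finitely many numerical limits along $\mathcal U$ are attained along a common ordinary subsequence. Lemma 3.2 therefore gives

$$w(\nu)\in\mathrm{Fix}(T_i)\quad\text{if $i$ occurs in $[\nu-L,\nu+L]$ for some }L\in\mathbb N. \tag{6}$$

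We write $\nu\to\mu$ if $\nu\le\mu$ and there is a set $A$ of indices such that

$$w(\nu)\in F_A\qquad\text{and}\qquad\lim_{\mathcal U}\sum_{\substack{\nu(j)\le n<\mu(j)\\ r(n)\notin A}}\|x_{n+1}-x_n\|=0. \tag{7}$$

For example, $\nu\to\nu+1$, with $A=\emptyset$. We write $\nu\Rightarrow\mu$ if a finite chain of arrows leads from $\nu$ to $\mu$.

**Lemma 3.3.** There is a bounded real function $\Phi$ on the set of times such that, whenever $\nu\to\mu$,

(i) $\Phi(\mu)-\Phi(\nu)\ge\omega(\|w(\mu)-w(\nu)\|)$;

(ii) if $w(\mu)\in F$, then $w(\nu)=w(\mu)$.

*Proof.* Put $w=w(\nu)$ and $w'=w(\mu)$, and let $A$ be as in (7).

Suppose first that $X$ satisfies Opial's condition. Then $w(\nu)$ is the unique minimizer of $\tau_\nu(z)=\lim_{\mathcal U}\|x_{\nu(j)}-z\|$. Set $\Phi(\nu)=-\tau_\nu(w(\nu))$. A step with index in $A$ does not increase the distance to $w$, so (7) gives

$$\tau_\mu(w')\le\tau_\mu(w)\le\tau_\nu(w).$$

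By (4),

$$\tau_\mu(w')\le\tau_\mu\Big(\frac{w+w'}2\Big)\le\tau_\nu(w)-\omega(\|w-w'\|),$$

which is (i). If $w'\in F$, then $\tau_\nu(w')=\tau_\mu(w')\le\tau_\nu(w)$, and hence $w'=w$.

Suppose now that the mappings are nonexpansive and $X^*$ has the Kadec–Klee property. We claim that, for every $f\in F$,

$$\|w-f\|\le\|w'-f\|\qquad\text{and}\qquad\|w-f\|\le\Big\|\frac{w+w'}2-f\Big\|. \tag{8}$$

We may assume that $f=0$ and $w\ne0$. Let $Q_j$ be the composition, in their original order, of those $G_n$ for which $\nu(j)\le n<\mu(j)$ and $r(n)\in A$. It is nonexpansive and fixes $0$ and $w$. Moreover, $\|Q_jx_{\nu(j)}-x_{\mu(j)}\|$ is at most the sum in (7).

Fix $0<\theta<1$. The vectors

$$u_j=\frac{Q_j(\theta x_{\nu(j)})}\theta,\qquad v_j=\frac{Q_jx_{\nu(j)}-Q_j(\theta x_{\nu(j)})}{1-\theta}$$

have norm at most $\|x_{\nu(j)}\|$, while $\|\theta u_j+(1-\theta)v_j\|$ tends to $\lim\|x_n\|$ along $\mathcal U$. By Proposition 2.1, $u_j-v_j\to0$, and hence $u_j-x_{\mu(j)}\to0$, along $\mathcal U$. Consequently,

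$$\|w-\theta w'\|\le\lim_{\mathcal U}\|Q_jw-Q_j(\theta x_{\nu(j)})\|\le\lim_{\mathcal U}\|w-\theta x_{\nu(j)}\|.$$

Let $\theta_k\downarrow0$. We can now choose terms $z_k$ of the sequence $\{x_{\nu(j)}\}$ such that $z_k\rightharpoonup w$ and

$$\|w-\theta_kw'\|\le\|w-\theta_kz_k\|+\theta_k^2.$$

Let $\varphi_k$ be a unit functional norming $w-\theta_kz_k$. Then $\varphi_k(w)\to\|w\|$. A subsequence of $\{\varphi_k\}$ converges weakly to some $\varphi$ with $\varphi(w)=\|w\|$ and $\|\varphi\|=1$, and so it converges in norm. Along this subsequence $\varphi_k(z_k)\to\|w\|$, and

$$\|w\|-\theta_k\varphi(w')\le\|w-\theta_kw'\|\le\|w\|-\theta_k\varphi_k(z_k)+\theta_k^2.$$

It follows that $\varphi(w')\ge\|w\|=\varphi(w)$, which proves (8).

Taking $f=w'$ in (8), we obtain (ii). Taking $f=f_0$ and using (4), we obtain (i) with $\Phi(\nu)=\|w(\nu)-f_0\|$. □

Let $S$ be a set of indices. An interval is *$S$-complete* if every index of $S$ occurs in it. We call $[\nu,\mu)$ *$S$-rich* if, for each $k\in\mathbb N$, it contains $k$ disjoint $S$-complete intervals. An index is *heavy* in $[\nu,\mu)$ if the number of its occurrences in $[\nu(j),\mu(j))$ tends to infinity along $\mathcal U$. The next lemma is the only place where admissibility is used.

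**Lemma 3.4.** Let $\nu\le\mu$, and suppose that only indices from $S$ occur in $[\nu,\mu)$. Then $\nu\Rightarrow\mu$. If, in addition, $[\nu,\mu)$ is $S$-rich, then there is a time $\lambda\in[\nu,\mu]$ with $\nu\Rightarrow\lambda$ and $w(\lambda)\in F_S$.

*Proof.* We use induction on $|S|$. The case $S=\emptyset$ is trivial.

Let $\nu_0=\nu$, and let $\nu_{k+1}$ be the least time such that $[\nu_k,\nu_{k+1})$ is $S$-complete. Each of these intervals consists of an interval which omits an index of $S$, followed by a single step. By the induction hypothesis,

$$\lambda\Rightarrow\lambda'\quad\text{whenever }\nu\le\lambda\le\lambda'\le\min\{\mu,\nu_k\}\text{ for some }k. \tag{9}$$

Note also that $[\nu,\nu_k)$ contains at most $k$ disjoint $S$-complete intervals. So the lemma holds if $\mu\le\nu_k$ for some $k$.

Assume from now on that $\nu_k<\mu$ for all $k$, and let

$$\mathcal R=\{\lambda:\nu\le\lambda\le\nu_k\text{ for some }k\}.$$

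Let $A\subset S$ consist of the indices which are heavy in infinitely many of the intervals $[\nu_k,\nu_{k+1})$. Choose $k_0$ so that no other index is heavy in any of these intervals with $k\ge k_0$.

*Claim. For each $k\ge k_0$ there is $\lambda_k\in\mathcal R$ with $\lambda_k\ge\nu_k$ and $w(\lambda_k)\in F_A$.*

Suppose that this fails for $k=k_1$. Then $A\ne\emptyset$. Let $\beta_0=\nu_{k_1}$, and let $\beta_l$ be the least time such that the closed interval $[\beta_{l-1},\beta_l]$ is $A$-complete. Then $\beta_l\le\nu_{k_1+l}$, and $B_l=[\beta_{l-1},\beta_l)$ omits some index $a_l\in A$. Since $w(\beta_l)\notin F_A$, (6) provides an index $b_l\in A$ such that the distance from $\beta_l$ to the nearest occurrence of $b_l$ tends to infinity along $\mathcal U$. In particular, the length of each $B_l$ tends to infinity along $\mathcal U$.

We show that for each $k$ there is $l$ with $\beta_l\ge\nu_k$. Otherwise $[\beta_0,\nu_k)$ is $A$-rich. It is not $S$-rich, so $A\ne S$. Indices outside $A$ occupy a bounded number of its positions. Deleting these positions leaves finitely many intervals, one of which must be $A$-rich. The induction hypothesis yields a time $\lambda\in[\beta_0,\nu_k]$ with $w(\lambda)\in F_A$, contrary to the choice of $k_1$.

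It follows that each index of $A$ is heavy in infinitely many $B_l$. Cut $B_l$ into three adjacent intervals $I_{3l-2},I_{3l-1},I_{3l}$, all of whose lengths tend to infinity along $\mathcal U$, so that the first omits $b_{l-1}$ and the third omits $b_l$. Put

$$q_{3l}=b_l\quad(l\ge0),\qquad q_{3l-2}=q_{3l-1}=a_l\quad(l\ge1).$$

Then $I_k$ omits $q_{k-1}$ and $q_k$, and all $q_k$ belong to $A$. Every $I_k$ has a heavy index, and every index of $A$ is heavy in infinitely many $I_k$. We can therefore choose a heavy index $p_k$ in each $I_k$ so that every index of $A$ is chosen infinitely often. Thus (O1) holds. For a given $K$, the intervals $I_1(j),\dots,I_K(j)$ satisfy (O2) for almost all $j$. This contradicts admissibility and proves the claim.

If $\lambda\in\mathcal R$ and $\lambda\ge\lambda_k$, then indices outside $A$ occur a bounded number of times in $[\lambda_k,\lambda)$. Hence $\lambda_k\to\lambda$, with the set $A$ in (7). By (9) and Lemma 3.3, $\Phi$ is nondecreasing on $\mathcal R$, and

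$$\omega(\|w(\lambda)-w(\lambda_k)\|)\le\sup_{\mathcal R}\Phi-\Phi(\lambda_k).$$

The right-hand side tends to zero as $k\to\infty$. Thus $\{w(\lambda)\}_{\lambda\in\mathcal R}$ is a Cauchy net in norm. Let $w^*$ be its limit. Every index of $S$ occurs in every $[\nu_k,\nu_{k+1})$, so $w^*\in F_S$ by (6).

It remains to reach $w^*$ by a diagonal argument. Put $\lambda'=\lambda_{k_0}$ and fix $k_2$ with $\nu_{k_2}\ge\lambda'$. For each $k\ge k_2$, almost all $j$ satisfy

$$\lambda'(j)\le\nu_k(j)\le\mu(j),\qquad\varrho\big(x_{\nu_k(j)},w(\nu_k)\big)<\frac1k,\qquad\sum_{\substack{\lambda'(j)\le n<\nu_k(j)\\ r(n)\notin A}}\|x_{n+1}-x_n\|<\frac1k.$$

Let $\kappa(j)$ be the largest $k\in[k_2,j]$ for which $j$ satisfies these conditions, or $k_2$ if there is none. Then $\lim_{\mathcal U}\kappa(j)=\infty$. The time $\lambda(j)=\nu_{\kappa(j)}(j)$ satisfies $\lambda'\to\lambda$, $\lambda\le\mu$ and $w(\lambda)=w^*\in F_S$. Finally, $\lambda\to\mu$, with the set $S$ in (7). Since $\nu\Rightarrow\lambda'$ by (9), both assertions follow. □

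*Proof of Theorem 3.1.* Every weak cluster point of $\{x_n\}$ has the form $w(\nu)$. Let $S=\{1,\dots,m\}$, and choose $\mu(j)$ so that $[\nu(j),\mu(j))$ contains $j$ disjoint $S$-complete intervals. Lemma 3.4 gives a time $\lambda$ with $\nu\Rightarrow\lambda$ and $w(\lambda)\in F$. Applying Lemma 3.3(ii) backwards along the chain, we find that $w(\nu)\in F$.

Any two weak cluster points can be written as $w(\nu)$ and $w(\mu)$ with $\nu\le\mu$. Both lie in $F$, so $\nu\to\mu$, and they coincide by Lemma 3.3(ii). □

## 4. Necessity of Admissibility

**Theorem 4.1.** Let $r$ be any obstructed control, let $X=C=\ell^2$, and let $t_n\equiv4/5$.

(a) There are nonexpansive mappings $T_1,\dots,T_m$ fixing $0$, parameters $s_n\in(0,1)$ and $d_n$ with $s_n^{d_n}\le1/2$, and an initial point for which the process (2) does not converge weakly.

(b) There are continuous quasi-nonexpansive mappings $T_1,\dots,T_m$ which fix $0$ and satisfy the demiclosedness principle, and an initial point for which the process (1) with $s_n\equiv0$ does not converge weakly.

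Let $\{p_k\}$ and $\{q_k\}$ be as in Definition 2.4, and let $S$ be the set of indices which appear infinitely often in $\{p_k\}$. After discarding finitely many initial terms, we may assume that all $p_k$ and $q_k$ belong to $S$.

We first construct a polygon whose vertices will be weak cluster points, then a divergent sequence, and finally the mappings.

**Lemma 4.2.** There are a separable Hilbert space $V=H_0\oplus H_1$, a number $R>0$, points $w_0=0$, $w_1\ne0$, $w_2,\dots$ of $V$, integers $1\le K_1<K_2<\cdots$, vectors $e_j\in H_0$ of norm $R$, and vectors $\xi_{j,i}\in H_1$ $(j\geq 1,\ i\in S)$ with $\sum_{i\in S}\xi_{j,i}=0$, such that the following holds. Put

$$D_i=\overline{\mathrm{co}}\big(\{0\}\cup\{w_l:q_l\ne i\}\big)\quad(1\le i\le m),\qquad E_j=\mathrm{co}\{0,e_j,w_{K_j}\}.$$

Then

(i) $\|w_k\|\uparrow R$, $e_j\rightharpoonup0$ and $\|w_{K_j}-e_j\|\le2^{-j}$;

(ii) $\langle w_k-w_{k-1},z\rangle\ge0$ for $z\in D_{p_k}$, and for $z\in E_j$ if $K_j\ge k$;

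(iii) $\langle\xi_{j,i}-e_j,z\rangle\ge-2^{-j}$ for $z\in D_i$, and for $z\in E_{j'}$ if $j'>j$.

*Proof.* Let $H_0=L^2(\mathbb R)$ and $H_1=\ell^2$. The functions $\gamma_\sigma(t)=(4/\pi)^{1/4}e^{-2(t-\sigma)^2}$ satisfy $\langle\gamma_\sigma,\gamma_{\sigma'}\rangle=e^{-(\sigma-\sigma')^2}$. Put

$$\sigma_j=\sum_{l\le j}\frac1l,\qquad\rho_j=\exp\Big(2\sum_{l\le j}\frac1{l^2}\Big),\qquad R=\lim\rho_j,$$

and let $W_0=0$, $W_j=\rho_j\gamma_{\sigma_j}$ and $e_j=R\gamma_{\sigma_j}$ for $j\ge1$. Then $W_j\rightharpoonup0$, and

$$\langle W_j-W_{j-1},W_{j'}\rangle>0\qquad\text{for }j\ge1,\ j'\ge\max\{1,j-1\}. \tag{10}$$

For $j'\ge j$ this follows from the monotonicity of $\{\rho_j\}$ and $\{\sigma_j\}$. For $j'=j-1$ it follows from $\rho_je^{-1/j^2}>\rho_{j-1}$.

At stage $j$ we define the points $w_k$ up to $k=K_j$ and, if $j\ge2$, auxiliary vectors $u_{j,i}$, $i\in S$. We give $w_k-w_{k-1}$ the *label* $p_k$ and $u_{j,i}$ the label $i$. After stage $j$ the following will hold.

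(α) The $H_0$-component of each labelled vector introduced at a stage $j'\le j$ is a positive multiple of $W_{j'}-W_{j'-1}$.

(β) The vector $w_{K_j}-W_j$ lies in $H_1$ and has norm less than $2^{-j}$, and $\langle W_{j+1}-w_{K_j},w_{K_j}\rangle>0$.

(γ) The $H_1$-components of $w_1,\dots,w_{K_j}$ are linearly independent.

(δ) If $u$ is a labelled vector and $1\le l\le K_j$, then $\langle u,w_l\rangle>0$ provided that $q_l$ is not the label of $u$, or that $l=K_j$.

At stage 1 take $K_1=1$, and obtain $w_1$ by adding a small nonzero vector of $H_1$ to $W_1$.

Suppose that stage $j$ is complete, and put $K=K_j$ and $v=W_{j+1}-w_K$. By (γ) there are $w_1^*,\dots,w_K^*\in H_1$ biorthogonal to $w_1,\dots,w_K$. For $L>0$ set

$$\zeta_{j+1,i}=L\sum_{1\le l<K}\big(1-|S|\,\mathbf 1_{\{q_l=i\}}\big)w_l^*,\qquad u_{j+1,i}=v+\zeta_{j+1,i}.$$

Then $\sum_{i\in S}\zeta_{j+1,i}=0$. Fix $L$ so large that $\langle u_{j+1,i},w_l\rangle>0$ whenever $1\le l<K$ and $q_l\ne i$.

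By (10), (α), (β) and (δ), all the old labelled vectors and all the $u_{j+1,i}$ have positive inner products with both $w_K$ and $W_{j+1}$. They therefore have positive inner products with every point of some neighborhood $O$ of the segment $[w_K,W_{j+1}]$.

Starting at $K+1$, take $N$ adjacent blocks of integers on each of which $k\mapsto p_k$ takes all values in $S$. Let $K_{j+1}$ be the end of the last block. For $K<k\le K_{j+1}$ define

$$w_k=w_{k-1}+\frac{u_{j+1,p_k}}{N|S|\,N_k},$$

where $N_k$ is the number of times the value $p_k$ is taken on the block containing $k$. Each block produces the displacement $v/N$ along a path of length $O(1/N)$. Thus $w_{K_{j+1}}=W_{j+1}$, and for large $N$ all the new points lie in $O$.

Now (α), (β) and (δ) hold for $j+1$. They involve only finitely many strict inequalities. Since $H_1$ is infinite-dimensional, a small perturbation of the new points by vectors of $H_1$ preserves them and ensures (γ). This completes the induction.

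Assertion (ii) follows from (α), (δ) and (10). Since $q_{k-1}\ne p_k$, we have $\langle w_k-w_{k-1},w_{k-1}\rangle\ge0$. So $\|w_k\|$ is nondecreasing, and its limit is $R$ by (β).

For $J>j$ the vector

$$\sum_{l=j+1}^Ju_{l,i}=W_J-W_j-\sum_{l=j}^{J-1}(w_{K_l}-W_l)+\sum_{l=j+1}^J\zeta_{l,i}$$

has nonnegative inner products with all points of $D_i$. By Mazur's theorem, some convex combination of the $W_J$, $J>j$, has norm less than $2^{-j}$. Let $\xi_{j,i}$ be the same convex combination of the sums $\sum_{l=j+1}^J\zeta_{l,i}$. Then $\sum_{i\in S}\xi_{j,i}=0$, and

$$\langle\xi_{j,i}-e_j,z\rangle\ge-R\big(3\cdot2^{-j}+\|e_j-W_j\|\big)\qquad(z\in D_i).$$

The right-hand side and $\|w_{K_j}-e_j\|$ tend to zero, and both $e_j$ and $w_{K_j}$ tend weakly to zero. Passing to a subsequence of the indices $j$, and leaving $\{w_k\}$ unchanged, we obtain (i) and (iii). □

For a sequence $\{x_n\}$ we write $\Delta x_n=x_{n+1}-x_n$ and $\hat x_n=x_n+\frac54\Delta x_n$, so that $x_{n+1}=\frac45\hat x_n+\frac15x_n$.

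**Lemma 4.3.** There are a separable Hilbert space $H\supset V$ and a bounded sequence $\{x_n\}$ of distinct points of $H\setminus V$ such that

(i) $0$ and $w_1$ are weak cluster points of $\{x_n\}$;

(ii) every weak cluster point of $\{x_n:r(n)=i\}$ lies in $D_i$;

(iii) $\langle\Delta x_n,z-\hat x_n\rangle\ge2^{-n}$ if $z\in D_{r(n)}$, or if $z=\hat x_l$ with $l>n$ and $r(l)=r(n)$.

*Proof.* We construct a sequence $\{z_n\}$ which satisfies (iii) up to summable errors, and then remove the errors.

*Step 1: the path.* Let $\{f_{j,k}\}_{j,k\geq 1}$ be an orthonormal basis of a Hilbert space $H_2$. Put $c_k=(\|w_k\|^2-\|w_{k-1}\|^2)^{1/2}$ and $h_j=\sum_kc_kf_{j,k}$, so that $\|h_j\|=R$. The $j$th *tour* is a path in $V\oplus H_2$ from $h_j$ to $h_{j+1}$ with three parts.

The first part consists of $K_j$ *arcs*. The $k$th arc is

$$y+\big(\|w_k\|^2-\|y\|^2\big)^{1/2}f_{j,k}+\sum_{l>k}c_lf_{j,l},$$

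where $y$ runs along the segment from $w_{k-1}$ to $w_k$. It lies on the sphere of radius $R$. Since $\|y\|$ increases, the $f_{j,k}$-coordinate decreases, and so the arc has finite length.

The second part is the *segment* from the end of the last arc to $e_j$. Its length is at most $2^{-j}+(2R\,2^{-j})^{1/2}$, by Lemma 4.2(i).

The third part is the *quarter circle* $ae_j+(1-a^2)^{1/2}h_{j+1}$, where $a$ decreases from $1$ to $0$.

Let $\Lambda_j$ be the length of the tour plus $\max_i\|\xi_{j,i}\|$. Choose $\eta_j\downarrow0$ with $\Lambda_j\eta_j\le2^{-j}$. We replace the tour by finitely many labelled *moves*, each of length at most $\eta_j$.

On the $k$th arc we inscribe a sufficiently fine polygon and label its moves $p_k$. We subdivide the segment and label its moves arbitrarily. On the quarter circle we decrease $a$ in equal steps $\theta_j=1/(N|S|)$ and let the labels run cyclically through $S$. A move with label $i$ is then the corresponding chord plus $\theta_j\xi_{j,i}$. The added vectors cancel over each cycle, so the last vertex is $h_{j+1}$. We take $N$ so large that these moves have length at most $\eta_j$, and that each vertex differs from the corresponding point of the circle by a vector of $H_1$ of norm at most $\eta_j$.

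The total length of the moves of tour $j$ is at most $\Lambda_j$. All vertices have nonnegative $H_2$-coordinates.

*Step 2: the schedule.* Put $z_1=h_1$. We perform the moves in order, each at a step $n$ at which $r(n)$ equals its label. At all other steps we put $z_{n+1}=z_n$.

Suppose that the tours before the $j$th have been completed. Applying (O2) with a large $K$ and shortening the first interval, we find adjacent intervals $I_1,\dots,I_{K_j}$, later than all steps used so far, such that $I_k$ omits $q_{k-1}$ and $q_k$ and contains enough occurrences of $p_k$ for all the moves of the $k$th arc. We perform these moves during $I_k$. The remaining moves of the tour are performed after $I_{K_j}$, which is possible because every index occurs infinitely often.

Say that $n$ *belongs to tour $j$* if it comes after the completion of the earlier tours and not after the last move of tour $j$. For $n\in I_k$, the $V$-component of $z_n$ lies in $[w_{k-1},w_k]\subset D_{r(n)}$. Before $I_1$ this component is $0$, and after $I_{K_j}$ it is within $\eta_j$ of $E_j$. Thus, if $n$ belongs to tour $j$, then

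$$\text{the $V$-component of $z_n$ lies in $D_{r(n)}$ or within $\eta_j$ of $E_j$.} \tag{11}$$

The $H_2$-components of $z_n$ tend weakly to zero, and so does every sequence of points chosen from the sets $E_j$. Hence $\{z_n\}$ satisfies (ii). The two ends of the first arc of tour $j$ tend weakly to $0$ and $w_1$, so $\{z_n\}$ also satisfies (i).

*Step 3: the errors.* We claim that there are summable $\varepsilon_n\ge0$ such that

$$\langle\Delta z_n,z-z_{n+1}\rangle\ge-\varepsilon_n \tag{12}$$

if $z\in D_{r(n)}$, or if $z=z_l$ with $l>n$ and $r(l)=r(n)$. If no move is made at step $n$, take $\varepsilon_n=0$. Otherwise let $v=\Delta z_n$ be a move of tour $j$.

Suppose that $v$ belongs to the $k$th arc. If $z$ is a later vertex of the same arc, then $\langle v,z-z_{n+1}\rangle\ge0$, because the arc is monotone in each of its two orthogonal coordinates. Every other $z$ under consideration is orthogonal to $f_{j,k}$. For such $z$, (11) and Lemma 4.2(ii) give $\langle v,z\rangle\ge-\eta_j\|v\|$. Since $\langle v,z_{n+1}\rangle=\|v\|^2/2$, we may take $\varepsilon_n=2\eta_j\|v\|$.

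If $v$ belongs to the segment, we take $\varepsilon_n$ to be a fixed multiple of $\|v\|$. This is possible because all the points involved lie in a fixed bounded set.

Finally, suppose that $v$ belongs to the quarter circle and has label $i$. Then $v=\theta_j(\xi_{j,i}-e_j)+\kappa h_{j+1}$ with $\kappa\ge0$. If $z$ is a later vertex of the same tour, monotonicity of the two coordinates of the circle gives $\langle v,z-z_{n+1}\rangle\ge-2\eta_j\|v\|$. For every other $z$ we have $\langle h_{j+1},z\rangle\ge0$, so (11) and Lemma 4.2(iii) give

$$\langle v,z\rangle\ge-\theta_j2^{-j}-\eta_j\|v\|.$$

Also $\langle v,z_{n+1}\rangle\le\|v\|^2/2+\eta_j\|v\|$. We may therefore take $\varepsilon_n=\theta_j2^{-j}+3\eta_j\|v\|$.

The sum of these errors over tour $j$ is at most $3\Lambda_j\eta_j+2^{-j}+O(2^{-j/2})$, which proves the claim.

If $n$ belongs to tour $j$, then $\|\Delta z_l\|\le\eta_j$ for all $l\ge n$. Increase $\varepsilon_n$ by $2\eta_j\|\Delta z_n\|$, which preserves summability. Then (12) gives

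$$\langle\Delta z_n,z-\hat z_n\rangle\ge-\varepsilon_n \tag{13}$$

if $z\in D_{r(n)}$, or if $z=\hat z_l$ with $l>n$ and $r(l)=r(n)$.

*Step 4: the correction.* Define $a_0=0$ and $a_n>0$ by $3a_n^2=a_{n-1}^2+4(\varepsilon_n+2^{-n})$. Then $\sum a_n^2<\infty$. Let $\{\phi_n\}_{n\ge0}$ be an orthonormal basis of a further Hilbert space $H_3$, and put

$$g_n=-a_{n-1}\phi_{n-1}-2\sum_{l\ge n}a_l\phi_l.$$

These vectors are distinct and nonzero, and they tend to zero in norm. We have

$$\Delta g_n=a_{n-1}\phi_{n-1}+a_n\phi_n,\qquad\hat g_n=\tfrac14a_{n-1}\phi_{n-1}-\tfrac34a_n\phi_n-2\sum_{l>n}a_l\phi_l.$$

Hence $\langle\Delta g_n,\hat g_n\rangle=-(\varepsilon_n+2^{-n})$, and $\langle\Delta g_n,\hat g_l\rangle\ge0$ for $l>n$. In view of (13), the sequence $x_n=z_n+g_n$ in $H=V\oplus H_2\oplus H_3$ has all the required properties. □

*Proof of Theorem 4.1.* Let $\{x_n\}$ be the sequence of Lemma 4.3, and identify $H$ with $\ell^2$.

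(a) For $s_n\in(0,1)$ put

$$y_n=s_n\hat x_n+(1-s_n)x_n=\hat x_n-\tfrac54(1-s_n)\Delta x_n.$$

Whatever the value of $s_n$, Lemma 4.3(iii) gives $\|\hat x_n\|<\|y_n\|$, and

$$\|\hat x_l-\hat x_n\|<\|\hat x_l-y_n\|\qquad\text{if }l>n\text{ and }r(l)=r(n).$$

Choose $s_1,s_2,\dots$ successively, taking $s_l$ so close to $1$ that $\|\hat x_l-\hat x_n\|<\|y_l-y_n\|$ for the finitely many $n<l$ with $r(n)=r(l)$. The formulas

$$T_i0=0,\qquad T_iy_n=\hat x_n\quad(r(n)=i)$$

then define a nonexpansive mapping, which we extend to $H$ by Proposition 2.3.

The point $\hat x_n$ is the fixed point of the contraction $\Psi_n$ in (5). Therefore the mapping $G_n$ which performs one step of (2) satisfies

$$\|G_nx_n-x_{n+1}\|=\tfrac45\|\Psi_n^{d_n+1}x_n-\hat x_n\|\le s_n^{d_n+1}\|\Delta x_n\|.$$

Choose $d_n$ so large that $s_n^{d_n}\le1/2$ and the right-hand side is at most $2^{-n}\|w_1\|/3$. Since each $G_n$ is nonexpansive, the $n$th term of the process (2) started at $x_1$ is within $\|w_1\|/3$ of $x_n$. By Lemma 4.3(i), a weak limit of the process would be within $\|w_1\|/3$ of both $0$ and $w_1$, which is impossible.

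(b) By Lemma 4.3(ii), all norm cluster points of $\{x_n\}$ lie in $V$. We can therefore choose pairwise disjoint closed balls $B_n$, centered at $x_n$, of radii $\alpha_n\le1/n$, each at a positive distance from $V$. By Lemma 4.3(iii), we may take them so small that

$$\big\|x+\tfrac54\Delta x_n-z\big\|^2\le\|x-z\|^2-2^{-n}\qquad(x\in B_n,\ z\in D_{r(n)}).$$

Let $P_i$ be the nearest point projection onto $D_i$, let $\chi_n(x)=\max\{0,1-\|x-x_n\|/\alpha_n\}$, and define

$$T_ix=P_ix+\sum_{n:\,r(n)=i}\chi_n(x)\big(x+\tfrac54\Delta x_n-P_ix\big).$$

Outside the balls $B_n$ with $r(n)=i$ we have $T_i=P_i$. On such a ball, convexity of the squared norm gives

$$\|T_ix-z\|^2\le\|x-z\|^2-\min\{2^{-n},\mathrm{dist}(B_n,V)^2\}\qquad(z\in D_i). \tag{14}$$

Thus $\mathrm{Fix}(T_i)=D_i$, and $T_i$ is quasi-nonexpansive. In particular, it is continuous at the points of $D_i$. It is continuous elsewhere because, by Lemma 4.3(ii), these balls form a locally finite family in $H\setminus D_i$.

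Suppose that $v_k\rightharpoonup v$ and $v_k-T_iv_k\to0$. By (14), each of these balls contains $v_k$ for only finitely many $k$. If infinitely many $v_k$ lie outside all of them, then $v_k-P_iv_k\to0$ along a subsequence, and so $v\in D_i$. Otherwise $v$ is a weak cluster point of $\{x_n:r(n)=i\}$, and again $v\in D_i$. So $T_i$ satisfies the demiclosedness principle.

Finally, $T_{r(n)}x_n=\hat x_n$. Hence $\{x_n\}$ is generated by (1) with $t_n\equiv4/5$ and $s_n\equiv0$. By Lemma 4.3(i), it does not converge weakly. □

Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.4.** For a control $r$ the following are equivalent.

(i) The control $r$ is admissible.

(ii) The process (2) converges weakly to a common fixed point for all spaces, mappings, parameters and initial points as in Theorem 3.1(A).

(iii) The process (1) converges weakly to a common fixed point for all spaces, mappings, parameters and initial points as in Theorem 3.1(B).

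The equivalence remains true if (ii) and (iii) are restricted to $X=C=\ell^2$.

**Remark 4.5.** Let $m\ge3$, and let $\{\ell_k\}$ be any unbounded sequence of integers with $\ell_k\ge m$. Consecutive windows of lengths $\ell_k$ can be filled so that each contains all the indices and each word $(1^K2^K3^K)^K$ appears in one of them. By Proposition 2.5(c), the resulting control is obstructed. Thus, in the two settings of Corollary 4.4, no unbounded sequence of window lengths guarantees weak convergence, however slowly it grows. In particular, the quasi-cyclic condition is not sufficient. By Proposition 2.5(b), it is not necessary either.
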